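# Estimation of the log-spectrum of a Gaussian process over monotone ellipsoids: Pinsker's bound or nothing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian processes, log-spectrum, long range dependence, minimax lower bounds, adaptive estimation.

**AMS Subject Classification:** 62G05, 62C20, 62M15.

**Abstract.** We estimate, under squared $L^2$ loss, the log-spectrum of a centred stationary Gaussian process with spectral density $|1-e^{ix}|^{-2d}e^{l^*(x)}$, $|d|<1/2$. The cosine coefficients of $l^*$ satisfy $\sum a_j^2\theta_j^2\le L^2$, where $(a_j)$ is positive, nondecreasing and unbounded. No bound on $\sup|l^*|$ is imposed. Exactly two cases occur. If $\sum_{j\le N}a_j^{-2}=O(\log^2N)$, the minimax risk is asymptotically given by Pinsker's formula, and one estimator attains it without knowledge of $(a_j)$, $L$ or $d$. Otherwise the estimator which is identically zero is exactly minimax at every sample size. In particular, Pinsker's constant holds on Sobolev ellipsoids of smoothness $\beta\ge1/2$, while for $\beta<1/2$ no amount of data reduces the minimax risk.

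## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a centred stationary Gaussian process with spectral density $f$, so that $\mathbb E[X_0X_t]=\int_{-\pi}^{\pi}f(x)e^{itx}dx$. We observe $X=(X_0,\dots,X_{n-1})$ and estimate $l=\log f$. The norm and scalar product of $L^2([-\pi,\pi])$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With $h_0=1/\sqrt{2\pi}$ and $h_j(x)=\cos(jx)/\sqrt\pi$, write
$$l=dg+l^*,\qquad g(x)=-2\log|1-e^{ix}|,\qquad l^*=\sum_{j\ge0}\theta_jh_j .$$

Soulier (2001) studied this problem for analytic classes and for Sobolev ellipsoids of smoothness $\beta>1/2$. His lower bounds are those of regression with independent errors. He obtained upper bounds of the same order by log-periodogram regression, for $|d|$ bounded away from $1/2$ and under an additional local Lipschitz condition when $\beta\le3/2$. He left open the exact Sobolev risk and exact adaptation when $d$ is unknown.

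For weakly dependent processes, exact and adaptive results on the estimation of $f$ itself are due to Efroimovich and Pinsker (1981, 1986) and Golubev (1993). Golubev, Nussbaum and Zhou (2010) established asymptotic equivalence with the observation of $\log f$ in white noise, for densities bounded away from zero in Besov balls of smoothness above $1/2$. Posterior rates under long memory were obtained by Rousseau, Chopin and Liseo (2012).

In white noise, the theorem of Pinsker (1980) requires no minimal smoothness. One may therefore ask whether the restriction $\beta>1/2$ is only technical. We determine all the monotone ellipsoids to which the theory extends.

Throughout, $0<a_0\le a_1\le\cdots$, $a_j\to\infty$ and $L>0$. The set $D\subset(-1/2,1/2)$ is a nonempty symmetric interval, which may be $\{0\}$ or all of $(-1/2,1/2)$. Put $\|l^*\|_a^2=\sum a_j^2\theta_j^2$ and
$$\mathcal C=\Big\{l=dg+l^*:\ d\in D,\ \|l^*\|_a\le L,\ \int e^l<\infty\Big\},$$
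$$R_n=\inf_{\hat l}\sup_{l\in\mathcal C}\mathbb E\|\hat l-l\|^2,\qquad R_0=\sup_{l\in\mathcal C}\|l\|^2 .$$
Thus $R_0$ is the maximal risk of the estimator $\hat l=0$. Let $\varepsilon_n^2=4\pi/n$. Pinsker's bound $\mathcal P_n$ is defined by
$$\varepsilon_n^2\sum_{j\ge0}a_j(A_n-a_j)_+=L^2,\qquad \lambda_j=(1-a_j/A_n)_+,\qquad \mathcal P_n=\varepsilon_n^2\sum_{j\ge0}\lambda_j. \tag{1.1}$$
The decisive condition is
$$V(N):=\sum_{j=1}^Na_j^{-2}=O(\log^2N). \tag{1.2}$$

**Theorem 1.**

*(i) If (1.2) fails, then $R_n=R_0$ for every $n\ge1$. This remains true if $l^*$ is restricted to be a cosine polynomial, of arbitrary degree.*

*(ii) If (1.2) holds, then $\liminf_nR_n/\mathcal P_n\ge1$.*

Theorem 3 below shows that the bound (ii) is always attained, and adaptively so.

**Remark.** It follows directly from (1.1) that $A_n\to\infty$, that $n\mathcal P_n\to\infty$, and that
$$\mathcal P_n=L^2/A_n^2+\varepsilon_n^2\sum_j\lambda_j^2,\qquad \varepsilon_n^2\sum_{j\ge N}\lambda_j\le L^2/a_N^2. \tag{1.3}$$
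Under (1.2), monotonicity and the choice $N\asymp\sqrt n\log n$ in (1.3) give
$$a_N^{-2}\le C\log^2(2N)/N,\qquad \mathcal P_n\le Cn^{-1/2}\log n. \tag{1.4}$$
So the minimax risk over a monotone ellipsoid is either $O(n^{-1/2}\log n)$ or constant.

The reason for (i) is that, when (1.2) fails, perturbations of $l^*$ with arbitrarily small norm can imitate spectral lines of any mass. When (1.2) holds, arbitrarily strong lines may still occur, but only a bounded number of them.

## 2 Log-periodogram regression

In this section we construct a log-periodogram whose coefficients can be linearized uniformly over any class satisfying (1.2). All definitions are for $n$ large enough. Set
$$b=n^{-0.65},\qquad m=nb=n^{0.35},\qquad k_n=\lceil\log n\rceil,\qquad t_n=\lfloor n^{0.85}\rfloor .$$

**Removal of lines.** For a polynomial $F(z)=\sum F_tz^t$ of degree less than $n$ and $v\in\mathbb C^n$, write $F[v]=\sum F_tv_t$ and $|F|_1=\sum|F_t|$. The Euclidean norm is $|v|$. We call
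$$P(z)=\prod_{i=1}^k(z-e^{-\mathrm i\omega_i})$$
a *filter with frequencies* $\omega_1,\dots,\omega_k\in\mathbb R/2\pi\mathbb Z$. Repetitions are allowed. Let $\mathcal N(P)$ be the space of all $v$ such that $F[v]=0$ for every multiple $F$ of $P$ of degree less than $n$. Its elements are sums of sinusoids with polynomial amplitudes, and $\mathcal N(P)+\mathcal N(P')\subset\mathcal N(PP')$.

Choose a filter $\hat P$ of degree at most $k_n$ and $\hat S\in\mathcal N(\hat P)$ such that $|X-\hat S|$ is within $1$ of its infimum over all such choices. A countable dense family of candidates makes this choice measurable. Put $\tilde X=X-\hat S$.

**Tapering and pooling.** Let $B(z)=t_n^{-1}\sum_{0\le t<t_n}z^t$, and define a taper by
$$w(z)=\sum_{t=0}^{n-1}w_tz^t=B(z)^{2k_n^2}\sum_{t=0}^{n-1-2k_n^2(t_n-1)}z^t .$$
This is a flat-topped version of the Kolmogorov taper (see Zhurbenko, 1986). We have $0\le w_t\le1$, with $w_t=1$ for all but $O(n^{0.9})$ indices. Hence $H:=\sum w_t^2=n+O(n^{0.9})$.

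Let $K=(2b)^{-1}\mathbf 1_{[-b,b]}$ and $\kappa(t)=\int K(x)e^{itx}dx$. Define
$$I(x)=\frac1{2\pi H}\Big|\sum_tw_t\tilde X_te^{itx}\Big|^2,\qquad Q=K*I,\qquad c_n=\frac1{2H^2}\sum_{s,t}w_s^2w_t^2\kappa(s-t)^2 .$$
By Parseval's identity, $c_n\le C/m$. For $x\in[0,\pi]$, let $Y(x)$ be $\log Q(x)+c_n$ truncated to $[-\log^2n,\log^2n]$. Extend $Y$ to an even function.

**Regression.** Soulier regresses the log-periodogram on $g,h_0,\dots,h_{p-1}$. We use the same spaces. Let $e_{-1},e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $g,h_0,h_1,\dots$, in this order, and put
$$\alpha_j=\langle l,e_j\rangle,\qquad y_j=\langle Y,e_j\rangle .$$
For $p\ge0$, the sum $\sum_{j\ge p}\alpha_j^2$ is the squared distance from $l$ to the span of $g,h_0,\dots,h_{p-1}$. It is therefore at most $\sum_{j\ge p}\theta_j^2$. Summation by parts gives, whatever the value of $d$,
$$\sum_{j\ge0}a_j^2\alpha_j^2\le\|l^*\|_a^2\le L^2. \tag{2.1}$$

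**Theorem 2.** *Assume (1.2). For each $l\in\mathcal C$, one can define jointly with $X$ independent standard Gaussian variables $\zeta_0,\dots,\zeta_{n-1}$ with the following property. Let*
$$I_0(x)=H^{-1}\Big|\sum_tw_t\zeta_te^{itx}\Big|^2,\qquad Q_0=K*I_0,\qquad \xi_j=\langle Q_0-1,e_j\rangle .$$
*Then, for every $p\ge1$,*
$$\sup_{l\in\mathcal C}\ \max_{-1\le j\le n^{0.51}}\big(\mathbb E|y_j-\alpha_j-\xi_j|^p\big)^{1/p}=O(n^{-0.52}).$$

## 3 Adaptive estimation

We apply blockwise shrinkage to the $y_j$. The method goes back to Efroimovich and Pinsker, and we use the penalized Stein rule of Cavalier and Tsybakov (2001).

Let $\Lambda_1=\{1\}$, $\Lambda_2=\{2,3\},\dots$ be consecutive blocks, where $\Lambda_T$ has $T$ elements and $T\le n^{0.255}$. Their union is $\{1,\dots,p_n\}$, with $p_n\le n^{0.51}$ and $p_n\asymp n^{0.51}$. With $\varphi_T=T^{-1/100}$, define
$$\hat l_n=y_{-1}e_{-1}+y_0e_0+\sum_T\Big(1-\frac{(1+4\varphi_T)\varepsilon_n^2T}{\sum_{j\in\Lambda_T}y_j^2}\Big)_+\sum_{j\in\Lambda_T}y_je_j .$$
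This estimator does not depend on $(a_j)$, $L$ or $D$.

**Theorem 3.** *If (1.2) holds, then $\sup_{l\in\mathcal C}\mathbb E\|\hat l_n-l\|^2\le(1+o(1))\mathcal P_n$.*

**Corollary 3.1.** *If (1.2) holds, then $R_n\sim\mathcal P_n$. Otherwise $R_n=R_0$ for every $n$.*

**Corollary 3.2.**

*(a) Let $a_j=(j\vee1)^\beta$. If $0<\beta<1/2$, then $R_n=R_0\ge L^2$ for every $n$. If $\beta\ge1/2$, then*
$$R_n\sim\{L^2(2\beta+1)\}^{\frac1{2\beta+1}}\Big(\frac{4\pi\beta}{(\beta+1)n}\Big)^{\frac{2\beta}{2\beta+1}} .$$

*(b) If $a_j^2\sim j/\log j$, then $R_n\sim L\{4\pi\log n/(3n)\}^{1/2}$. If $a_j^2=o(j/\log j)$, then $R_n=R_0$ for every $n$.*

To obtain the constants, let $(a_j)$ be regularly varying with index $\beta>0$, and let $N=\#\{j:a_j<A_n\}$. Then (1.1) gives
$$\varepsilon_n^2Na_N^2\,\frac{\beta}{(\beta+1)(2\beta+1)}\to L^2,\qquad \mathcal P_n\sim\varepsilon_n^2N\frac\beta{\beta+1},$$
and it remains to eliminate $N$.

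## 4 Conclusion

For the $L^2$ loss, Corollary 3.2(a) and Theorem 3 answer both questions of Soulier (2001). They hold on the full Sobolev ellipsoid and uniformly over $|d|<1/2$. Theorem 1 shows where such results stop. Within the Sobolev scale only the endpoint $\beta=1/2$ can be added, and among all monotone ellipsoids the limit is exactly (1.2).

Theorem 1(i) uses log-spectra with no common bound, so it does not apply if a bound on $\sup|l^*|$ is added to the model. The tuning of $\hat l_n$ is chosen for the proofs and is not meant for moderate samples. Weights which are not monotone are not treated.

## 5 Technical material

In this section (1.2) is assumed and $n$ is large. Constants depend only on $(a_j)$ and $L$ unless otherwise indicated.

We write $U=O_*(t)$ if $(\mathbb E|U|^p)^{1/p}\le C_pt$ for every $p\ge1$, uniformly in $n$, in $l\in\mathcal C$, and in the frequencies and indices involved. Such bounds can be multiplied, by Hölder's inequality, and integrated, by Minkowski's. A quantity is *negligible* if it is $O_*(n^{-A})$ for every $A$.

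We use three standard results.

* **Large sieve** (Montgomery, 1978). If the points $x_\nu$ of the circle are at mutual distances at least $1/N$, and $j$ runs over $N$ consecutive integers, then $\sum_\nu|\sum_jc_je^{ijx_\nu}|^2\le(1+2\pi)N\sum_j|c_j|^2$.
* **Hypercontractivity** (Janson, 1997, Chapter 5). If $U$ belongs to the sum of the Wiener chaoses of order at most four, then $U=O_*((\mathbb E|U|^2)^{1/2})$.
* **Gaussian Poincaré inequality** (Pisier, 1986). If $\zeta$ is a standard Gaussian vector and $\Psi$ is locally Lipschitz with polynomial growth, then $\mathbb E|\Psi(\zeta)-\mathbb E\Psi(\zeta)|^p\le C_p\mathbb E|\nabla\Psi(\zeta)|^p$. The constant does not depend on the dimension.

### 5.1 Concentration at finitely many frequencies

The first lemma is in the spirit of the improved Moser–Trudinger inequalities, in which the mass of $e^u$ can concentrate at only finitely many points (Chen and Li, 1991).

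**Lemma 5.1.** *Let $0<\eta<1/10$. There exist $k$ and $C$, depending only on $(a_j)$, $L$ and $\eta$, with the following property. Let $\|l^*\|_a\le L$, let $M\ge2$ be an integer, and put $r=\sum_{j>M}\theta_jh_j$. There is a list of at most $k$ points $\omega_i$ such that*
$$\|\chi\,(e^{|r|}-1)\|\le CM^{5\eta-1/2}$$
*for both of the functions $\chi(x)=\prod_i|\sin((x-\omega_i)/2)|$ and $\chi(x)=\mathbf 1\{\operatorname{dist}(x,\{\omega_i\})>1/M\}$.*

**Proof.** Let $N_i=M^{2^i}$ and $r_i=\sum_{N_{i-1}<j\le N_i}\theta_jh_j$ for $i\ge1$. Fix $i$, write $N=N_{i-1}$, and let the points $x_\nu$ be $1/N$-separated. Apply the large sieve on each interval $(sN,(s+1)N]$, $1\le s<N$. The Minkowski and Cauchy–Schwarz inequalities give
$$\Big(\sum_\nu r_i(x_\nu)^2\Big)^{1/2}\le C\Big(\sum_{s=1}^{N-1}Na_{sN}^{-2}\Big)^{1/2}\|r_i\|_a\le CV(N_i)^{1/2}\|r_i\|_a\le C_1\|r_i\|_a\log N_i .$$
In particular $|r_i|\le C_1L\log N_i$ everywhere.

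Let $\Omega_i$ be a maximal $1/N_{i-1}$-separated subset of $\{|r_i|>\eta\log N_i\}$. Then $\#\Omega_i\le C_1^2\|r_i\|_a^2/\eta^2$, so $\sum_i\#\Omega_i\le C_1^2L^2/\eta^2$. Form the list by entering each point of each $\Omega_i$ exactly $\lceil2C_1L\rceil$ times.

Suppose $|r_i(x)|>\eta\log N_i$. Then $x$ is within $1/N_{i-1}\le1/M$ of $\Omega_i$, so the second function $\chi$ vanishes at $x$. In the first, the factors belonging to $\Omega_i$ have product at most $N_{i-1}^{-2C_1L}\le e^{-|r_i(x)|}$. With $S_i=\sum_{s\le i}|r_s|$, we obtain in both cases, at every point,
$$\chi e^{S_i}\le\prod_{s=1}^iN_s^\eta\le N_i^{2\eta}.$$
Now $e^{S_i}-e^{S_{i-1}}\le|r_i|e^{S_i}$, and $|r|\le\lim S_i$ almost everywhere. By (1.4),
$$\|\chi(e^{|r|}-1)\|\le\sum_{i\ge1}N_i^{2\eta}\|r_i\|\le C\sum_{i\ge1}N_{i-1}^{4\eta-1/2}\log N_{i-1}\le CM^{5\eta-1/2}.\qquad\square$$

Define
$$F_x(z)=(2\pi H)^{-1/2}w(e^{ix}z),\qquad W(x)=F_x(1).$$
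Then $I(x)=|F_x[\tilde X]|^2$, $F_x(e^{-iy})=W(x-y)$ and $\|W\|=1$. For $b\le|y|\le\pi$ we have
$$|B(e^{iy})|\le\pi/(t_nb)\le4n^{-1/5},$$
so $W(y)$ is negligible on this range.

**Lemma 5.2.** *Let $P$ be a filter of degree at most $2k_n$ whose frequencies are at distance at least $b$ from $x$. Then $F_x=F+\rho$, where $F$ is a multiple of $P$, both polynomials have degree less than $n$, and $|\rho|_1\le n^{1-k_n/6}$.*

**Proof.** Let $A(z)=B(e^{ix}z)$, so that $|A|_1=1$. Let $u_1,\dots,u_{2k_n}$ be the values of $A$ at the roots of $P$, counted with multiplicity and completed by zeros. Then $|u_i|\le4n^{-1/5}$, and $P$ divides
$$\prod_i(A-u_i)=:A^{2k_n}-\rho_0 .$$
Here $\deg\rho_0\le\deg A^{2k_n}$ and $|\rho_0|_1\le(1+4n^{-1/5})^{2k_n}-1\le n^{-1/6}$. Obtain $\rho$ from $F_x$ by replacing the factor $A^{2k_n^2}$ with $\rho_0^{k_n}$, which is congruent to it modulo $P$. $\square$

### 5.2 Proof of Theorem 2

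Write $X_t=\int e^{-ity}f^{1/2}(y)Z(dy)$, where $Z$ is Hermitian Gaussian white noise with $\mathbb E|Z(dy)|^2=dy$. On $(0,\pi)$, $Z$ is a circular complex white noise. Take $\zeta_t=(2\pi)^{-1/2}\int e^{-ity}Z(dy)$.

**Step 1. The regular frequencies.** Let $M=\lceil1/b\rceil$ and $\delta=n^{-0.6}$. Write $l=\sigma+r$ with $\sigma=dg+\sum_{j\le M}\theta_jh_j$. By (1.2), $|\sigma-dg|\le C\log n$.

Apply Lemma 5.1 with $\eta=1/200$ and append the point $0$ to the list. Let $P$ be the filter with these frequencies. Its degree $k$ is bounded. Since $|1-e^{iy}|^{1-2d}\le4$,
$$\int|P(e^{-iy})|f(y)\,dy\le n^C. \tag{5.1}$$

Let $G_0$ be the set of $x\in[0,\pi]$ at distance more than $3b$ from $\pi$ and from the frequencies of $P$. For $x\in G_0$, put $\Delta_x=[x-2b,x+2b]$ and
$$v(x)=b+\Big(\int_{\Delta_x}|\sigma'|\Big)^2+\frac1b\int_{\Delta_x}(e^{|r|}-1)^2 .$$
By (1.4) and $|g'(x)|\le C/x$, we have $\int_b^\pi\sigma'^2\le Cb^{-1}\log^2n$. The Cauchy–Schwarz inequality, Fubini's theorem and Lemma 5.1 give
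$$\int_{G_0}v\le Cb\log^2n+CM^{-0.95}\le C\delta. \tag{5.2}$$

Let $G=\{x\in G_0:v(x)\le v_0\}$, where $v_0\le1$ is a small constant fixed in Step 3. Then $[0,\pi]\setminus G$ has measure at most $C\delta$. For $x\in G$, put $u_x(y)=l(y)-\sigma(x)$. On $\Delta_x$ we have $|u_x|\le|r|+\int_{\Delta_x}|\sigma'|$. Therefore
$$|\sigma(x)|\le C\log n,\qquad \frac1b\int_{\Delta_x}(e^{|u_x|}-1)^2\le Cv(x). \tag{5.3}$$

**Step 2. Elimination of leakage.** Let $\hat G$ be the random set of points at distance more than $2b$ from the frequencies of $\hat P$. Its complement has measure at most $4k_nb\le\delta$. For $x\in G$ define
$$q(x)=\int K(x-x')\Big|\int_{\Delta_x}W(x'-y)e^{u_x(y)/2}Z(dy)\Big|^2dx' .$$
We claim that
$$\mathbf 1_{\hat G}(x)\{e^{-\sigma(x)}Q(x)-q(x)\}\quad\text{is negligible.} \tag{5.4}$$

Exact division of a polynomial of degree less than $n$ by $z-e^{-i\omega}$ multiplies $|\cdot|_1$ by at most $n$. So every multiple $F$ of $P$ of degree less than $n$ satisfies
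$$|F(e^{-iy})|\le n^k|F|_1|P(e^{-iy})|. \tag{5.5}$$
Together with (5.1), this gives $\mathbb E|F[X]|^2\le n^C|F|_1^2$.

Let $X^\perp$ be $X$ minus its orthogonal projection on $\mathcal N(P)$. Then $|X^\perp|^2$ is the sum of $|F[X]|^2$ over an orthonormal basis of these multiples, so $|X^\perp|=O_*(n^C)$. Since $k\le k_n$, we have $|\tilde X|\le|X^\perp|+1$. Moreover $\tilde X-X^\perp\in\mathcal N(P\hat P)$.

Let $|x'-x|\le b$. Lemma 5.2, applied to $P\hat P$, shows that $\mathbf 1_{\hat G}(x)F_{x'}[\tilde X-X^\perp]$ is negligible. Applied to $P$, it gives a nonrandom decomposition $F_{x'}=F+\rho$, and
$$F_{x'}[X^\perp]-F[X]=\rho[X^\perp]$$
is negligible. Finally,
$$F[X]-\int_{\Delta_x}W(x'-y)f^{1/2}(y)Z(dy)=\int\psi(y)f^{1/2}(y)Z(dy),$$
where
$$\psi(y)=F(e^{-iy})-W(x'-y)\mathbf 1_{\Delta_x}(y)=W(x'-y)\mathbf 1_{\Delta_x^c}(y)-\rho(e^{-iy}).$$
The second expression shows that $\sup|\psi|$ is negligible. The first shows that $|\psi(y)|\le n^C|P(e^{-iy})|$, by (5.5) and because $|P(e^{-iy})|\ge(2b/\pi)^k$ on $\Delta_x$. By (5.1), $\int|\psi|^2f$ is negligible.

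All the transforms just compared are $O_*(n^C)$, and $e^{-\sigma(x)}\le n^C$. Squaring and integrating in $x'$ proves (5.4).

**Step 3. Expansion of the logarithm.** Let $\tilde K=K*|W|^2$. This is an even probability density, bounded by $1/(2b)$ and negligible outside $[-2b,2b]$. Put
$$\Phi_x(y,y')=\int K(x-x')W(x'-y)\overline{W(x'-y')}\,dx' .$$
Then $\Phi_x(y,y)=\tilde K(x-y)$, and $\Phi_x$ is negligible outside $\Delta_x^2$. Parseval's identity gives $\iint|\Phi_x|^2=2c_n$. Convolution with $W$ has squared operator norm at most $2\pi/H$, so
$$\int|\Phi_x(y,y')|^2dy'\le\frac{2\pi}H\int K(x-x')^2|W(x'-y)|^2dx'\le\frac C{mb}. \tag{5.6}$$

Fix $x\in G$. The variable $q=q(x)$ is a Hermitian form in $Z$ on $\Delta_x$, with kernel $\Phi_x(y,y')e^{(u_x(y)+u_x(y'))/2}$. Let $q_0$ be the same form with $u_x=0$, and write
$$q=1+\mu+U+U',\qquad \mu=\mathbb Eq-1,\qquad U=q_0-\mathbb Eq_0 .$$
The variance of such a form is the squared $L^2$ norm of its kernel. Use (5.3), (5.6), hypercontractivity and the inequality
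$$(e^{(s+t)/2}-1)^2\le(e^{|s|}-1)^2+(e^{|t|}-1)^2 .$$
They give, with $v=v(x)$,
$$U=O_*(m^{-1/2}),\qquad U'=O_*\big((v/m)^{1/2}\big).$$
Both $\mathbb EU^2-2c_n$ and $U-(Q_0(x)-1)$ are negligible.

Next, $\mathbb Eq=\int_{\Delta_x}\tilde K(x-y)e^{u_x(y)}dy$ and $|e^t-1-t|\le(e^{|t|}-1)^2$. Hence, by (5.3),
$$|\mu|\le Cv^{1/2},\qquad \mu=\tilde K*l(x)-\sigma(x)+O(v).$$
Negligible terms have been absorbed here, since $v\ge b$. Choose $v_0$ so that $|\mu|\le1/4$.

Except on an event of negligible probability, $|U|+|U'|\le1/4$ and the variable in (5.4) is at most $1/n$ in modulus. If in addition $x\in\hat G$, the truncation in $Y(x)$ is inactive, and with $t=\mu+U+U'$,
$$Y(x)=\sigma(x)+c_n+t-t^2/2+O(|t|^3+1/n).$$
The exceptional event contributes a negligible amount, because all terms are $O_*(n^C)$. Furthermore,
$$t^2=U^2+2\mu U+O_*(v+m^{-2}),\qquad |t|^3=O_*(v+m^{-3/2}).$$
Define $\Xi(x)=U'-\mu U-(U^2-\mathbb EU^2)/2$ on $G$, and $\Xi=0$ elsewhere. We have proved that, for $x\in G$,
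$$\mathbf 1_{\hat G}(x)\{Y-\tilde K*l-(Q_0-1)-\Xi\}(x)=O_*(v(x)+m^{-3/2}). \tag{5.7}$$

**Step 4. Integration.** We have $g=\sum_{i\ge1}g_ih_i$ with $g_i=2\sqrt\pi/i$. Let $\gamma_j=\sum_{i\ge j}g_ih_i$, so that $\|\gamma_j\|^2\ge4\pi/j$. Then $e_{-1}=\gamma_1/\|\gamma_1\|$, $e_0=h_0$ and
$$e_j=\frac{\|\gamma_{j+1}\|}{\|\gamma_j\|}h_j-\frac{g_j}{\|\gamma_j\|\|\gamma_{j+1}\|}\gamma_{j+1},\qquad j\ge1. \tag{5.8}$$
Both coefficients are at most $1$, and the square of the first is at least $1-1/j$. Split the series $\gamma_j(x)$ at $i=1/x$ and use Abel summation for the upper part. This gives $|e_j(x)|\le C\log(2\pi/x)$ on $(0,\pi]$, uniformly in $j$.

Let $j\le n^{0.51}$. We bound four contributions to $y_j-\alpha_j-\xi_j$.

*(a) The remainder in (5.7).* By (5.2), its integral against $e_j$ over $G$ is $O_*((\delta+m^{-3/2})\log n)$, where $m^{-3/2}=n^{-0.525}$.

*(b) The term $\Xi$.* It is centred, and $\mathbb E\Xi(x)^2\le C(v(x)/m+m^{-2})$. The variables $\Xi(x)$ and $\Xi(x')$ are independent when $|x-x'|>4b$. Therefore
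$$\mathbb E\Big(\int_Ge_j\Xi\Big)^2\le8b\int_Ge_j^2\,\mathbb E\Xi^2\le Cb\,(\delta m^{-1}\log^2n+m^{-2})\le Cn^{-1.35}.$$
By hypercontractivity, this integral is $O_*(n^{-0.675})$.

*(c) The set $E=[0,\pi]\setminus(G\cap\hat G)$.* Its measure is at most $C\delta$. Let $l_i=\langle l,h_i\rangle$. By (1.4) and the properties of $\tilde K$,
$$\sum_{i\ge N}l_i^2\le C\frac{\log^2(2N)}N,\qquad |\langle\tilde K*l-l,h_i\rangle|\le C\min(1,b^2i^2)|l_i|. \tag{5.9}$$
Dyadic summation gives $\|\tilde K*l-l\|^2\le Cb\log^2n$. The same bound holds for $\|r\|^2$. Since $|Y|\le\log^2n$ and $|\sigma|\le|g|+C\log n$, the Cauchy–Schwarz inequality yields
$$\int_E|e_j|\,|Y-\tilde K*l|\le C\delta\log^3n .$$

For every $x$, $\mathbb EQ_0(x)=1$ and $\operatorname{var}Q_0(x)\le4c_n$. Hence the $L^4([0,\pi])$ norm of $Q_0-1+\Xi$ is $O_*(m^{-1/2})$. By Hölder's inequality,
$$\int_E|e_j|\,|Q_0-1+\Xi|=O_*(\delta^{3/4}m^{-1/2}\log n)=O_*(n^{-0.625}\log n).$$

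*(d) The smoothing bias.* By (5.8), (5.9) and dyadic summation,
$$|\langle\tilde K*l-l,e_j\rangle|\le Cb^2|j|^{3/2}\log n+C\sum_{i\ge1}\min(1,b^2i^2)\frac{|l_i|}i\le C(n^{-0.535}+b)\log n .$$

Each contribution is $O_*(n^{-0.52})$. Since $Y$, $Q_0$, $l$ and $e_j$ are even, Theorem 2 follows. $\square$

### 5.3 Proof of Theorem 3

**Lemma 5.3.** *Let $z=(y_j-\alpha_j)_{j\in\Lambda_T}/(\varepsilon_n\sqrt T)$. For every nonrandom unit vector $u\in\mathbb R^T$,*
$$|z|^2-1=O_*(T^{-1/50}),\qquad u\cdot z=O_*(T^{-1/50}).$$
*Moreover $y_j-\alpha_j=O_*(\varepsilon_n)$ for $j=-1,0$.*

**Proof.** For a real even function $h$, put $\xi(h)=\langle Q_0-1,h\rangle$ and $\hat h(t)=\int h(x)e^{itx}dx$. Then $\xi(h)$ is a centred quadratic form in $\zeta$, and
$$\mathbb E\xi(h)^2=\frac2{H^2}\sum_{s,t}w_s^2w_t^2\kappa(s-t)^2\hat h(s-t)^2\le\frac{4\pi}H\|h\|^2 .$$
Thus $\xi(h)=O_*(\varepsilon_n\|h\|)$. With Theorem 2 and $T\le n$, this proves the last two assertions.

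For $h=e_j$ with $1\le j\le p_n$, a lower bound follows by keeping only the terms with $|s-t|=j$. By (5.8), $\hat e_j(j)^2\ge\pi(1-1/j)$. Also $\kappa(j)^2\ge1-b^2j^2$ and $\sum_tw_t^2w_{t+j}^2=n+O(n^{0.9})$. Hence
$$\mathbb E\xi_j^2=\varepsilon_n^2\{1+O(1/j+n^{-1/10})\}.$$
So $\Psi=(\sum_{j\in\Lambda_T}\xi_j^2)^{1/2}$ satisfies $\mathbb E\Psi^2=\varepsilon_n^2T\{1+O(T^{-1/10})\}$.

Differentiate $\xi(h)=\int(K*h)(I_0-1)$ with respect to $\zeta$. The Cauchy–Schwarz and Jensen inequalities give
$$|\nabla\xi(h)|^2\le\frac{8\pi}H\int(K*h)^2I_0\le\frac{8\pi}H\int h^2Q_0 .$$
Since $\Psi$ is a supremum of variables $\xi(h)$ with $\|h\|=1$, we get $|\nabla\Psi|^2\le C\varepsilon_n^2\sup Q_0$ almost everywhere.

Take a grid of at most $n$ points with mesh at most $2b$. Each value $Q_0(x)$ is at most the sum of the values at the two neighbouring grid points. Each grid value is $1+O_*(m^{-1/2})$. Using moments of order $p\ge6$, we obtain $\sup Q_0=O_*(1)$.

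The Poincaré inequality now gives $\Psi-\mathbb E\Psi=O_*(\varepsilon_n)$. Therefore $\Psi/(\varepsilon_n\sqrt T)=1+O_*(T^{-1/10})$. By Theorem 2, this ratio differs from $|z|$ by $O_*(n^{-1/50})$. $\square$

**Lemma 5.4.** *For every block,*
$$\sum_{j\in\Lambda_T}\mathbb E\langle\hat l_n-l,e_j\rangle^2\le(1+C\varphi_T)\min_\lambda\Big\{(1-\lambda)^2\sum_{j\in\Lambda_T}\alpha_j^2+\lambda^2\varepsilon_n^2T\Big\}+C\varepsilon_n^2T^{-2}.$$

**Proof.** Divide the vectors of the block by $\varepsilon_n\sqrt T$, and write them as $y=\alpha+z$. Put $t=|\alpha|^2$, $\varphi=\varphi_T$ and $\hat\lambda=(1-(1+4\varphi)/|y|^2)_+$. We must show that
$$\mathbb E|\hat\lambda y-\alpha|^2\le(1+C\varphi)\frac t{1+t}+CT^{-3}.$$

We always have $|\hat\lambda y-\alpha|\le|z|+\sqrt5$. This settles the finitely many $T$ with $\varphi>1/4$. By Lemma 5.3, the inequalities
$$\big||z|^2-1\big|\le\varphi,\qquad|\alpha\cdot z|\le\varphi\sqrt t$$
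fail with probability $O(T^{-6})$. Their failure contributes $O(T^{-3})$ to the risk. Assume from now on that they hold and that $\varphi\le1/4$.

If $t\le\varphi$, then $|y|^2\le1+4\varphi$ and $\hat\lambda=0$. The loss is $t\le(1+\varphi)t/(1+t)$.

If $t>\varphi$, expanding the square gives
$$|\hat\lambda y-\alpha|^2\le(1+2\varphi)\{(1-\hat\lambda)^2t+\hat\lambda^2\}=(1+2\varphi)\Big\{\frac t{1+t}+(1+t)\Big(\hat\lambda-\frac t{1+t}\Big)^2\Big\}.$$
Since $\big||y|^2-(1+t)\big|\le2\varphi(1+t)$, we have $|\hat\lambda-t/(1+t)|\le12\varphi/(1+t)$. The last term in braces is thus at most $144\varphi t/(1+t)$. $\square$

We now prove Theorem 3. Fix $T_0\ge2$, and apply Lemma 5.4 with $\lambda=1$ for $T\le T_0$. For $T>T_0$, take $\lambda$ to be the Pinsker weight at the first index of $\Lambda_T$. Since $(\lambda_j)$ is nonincreasing,
$$(1-\lambda)^2\le(1-\lambda_j)^2\quad(j\in\Lambda_T),\qquad \lambda^2T\le\frac T{T-1}\sum_{j\in\Lambda_{T-1}}\lambda_j^2 .$$

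By (1.4), $\lambda_{p_n}\le\mathcal P_n/(\varepsilon_n^2p_n)\to0$. The coordinates $j>p_n$ therefore contribute at most $(1+o(1))\sum_{j>p_n}(1-\lambda_j)^2\alpha_j^2$. Altogether, uniformly on $\mathcal C$,
$$\mathbb E\|\hat l_n-l\|^2\le(1+C\varphi_{T_0}+o(1))\sum_{j\ge0}\{(1-\lambda_j)^2\alpha_j^2+\varepsilon_n^2\lambda_j^2\}+\frac{C(T_0)}n .$$
As $1-\lambda_j\le a_j/A_n$, (2.1) and (1.3) show that the sum is at most $\mathcal P_n$. Since $n\mathcal P_n\to\infty$, it remains to let $n\to\infty$ and then $T_0\to\infty$. $\square$

## 6 Proof of Theorem 1

### 6.1 Proof of (i)

The peaks used below are Fourier analogues of the concentrating test functions of Moser (1971).

**Lemma 6.1.** *Assume that (1.2) fails, and fix $|d|<1/2$. For a cosine polynomial $u$, let $\nu_u=e^{dg+u}dx$. For every such $u$ and every finite symmetric positive measure $\nu$ on the circle, there are cosine polynomials $u_k$ such that $\|u_k-u\|_a\to0$ and $\nu_{u_k}\to\nu_u+\nu$ weakly.*

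**Proof.** First let $\nu=c(\delta_\omega+\delta_{-\omega})$, with $c>0$ and $0<\omega<\pi$. Put
$$\Gamma_N(x)=\sum_{j=1}^Na_j^{-2}\cos(jx),\qquad \phi_N(x)=\frac{4\log N}{V(N)}\{\Gamma_N(x-\omega)+\Gamma_N(x+\omega)\}.$$
Let $N\to\infty$ along a sequence on which $V(N)/\log^2N\to\infty$. Then
$$\|\phi_N\|_a^2\le64\pi\,\frac{\log^2N}{V(N)}\to0 .$$

Abel summation gives $|\Gamma_N(x)|\le a_1^{-2}/|\sin(x/2)|$. Hence $\phi_N\to0$ uniformly outside every neighbourhood of $\{\pm\omega\}$. Also $\Gamma_N(x)\ge V(N)/2$ for $|x|\le1/N$. So $\phi_N\ge2\log N-o(1)$ within distance $1/N$ of $\omega$, and $\int e^{\phi_N}d\nu_u\to\infty$.

For large $N$, the intermediate value theorem provides $s_N\in(0,1)$ such that
$$\int e^{s_N\phi_N}d\nu_u=\int d\nu_u+2c .$$
Every weak limit point of $\nu_{u+s_N\phi_N}$ is symmetric, has this total mass, and agrees with $\nu_u$ off $\{\pm\omega\}$. It must equal $\nu_u+\nu$. This proves the first case.

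Let $\mathcal M$ be the set of measures $\nu$ for which the conclusion holds for all $u$. Weak convergence of finite positive measures on the circle is metrizable, so $\mathcal M$ is closed by a diagonal argument. It is also stable under addition: approximate $\nu_u+\nu_1$ by $\nu_{u_k}$, and then approximate $\nu_{u_k}+\nu_2$. Finite sums of the measures treated above are dense among finite symmetric positive measures. $\square$

Let $l=dg+u$, where $d\in D$ and $u$ is a cosine polynomial with $\|u\|_a<L$. Apply Lemma 6.1 to $(d,u)$ with $\nu=e^{-l}dx$, and to $(-d,-u)$ with $\nu=e^ldx$. We obtain $l_k^\pm\in\mathcal C$, with polynomial short-memory parts, such that
$$\|l_k^\pm\mp l\|\to0,\qquad e^{l_k^\pm}dx\to(e^l+e^{-l})\,dx\quad\text{weakly}.$$

Fix $n$. The two covariance matrices of $X$ converge to the same positive definite matrix. The corresponding densities $p_k^\pm$ therefore satisfy $\int\min(p_k^+,p_k^-)\to1$. For any estimator,
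$$\max_\pm\mathbb E_{l_k^\pm}\|\hat l-l_k^\pm\|^2\ge\frac14\|l_k^+-l_k^-\|^2\int\min(p_k^+,p_k^-)\longrightarrow\|l\|^2 .$$
The functions $l$ considered are dense in $\mathcal C$ for $\|\cdot\|$. Hence $R_n\ge R_0$, and the zero estimator gives equality. $\square$

**Remark.** If $a_j^2\sim j/\log j$, then $\|\phi_N\|_a$ stays bounded while $\int e^{\phi_N}\to\infty$. For large $L$, the variance of $X_0$ is then unbounded on $\mathcal C$, even when $D=\{0\}$. This is why the estimator of Section 2 begins by removing lines.

### 6.2 Proof of (ii)

Like Belitser and Levit (1995) and Soulier (2001), we use the van Trees inequality (Gill and Levit, 1995). For a regular parametric model and a smooth compactly supported prior density $\Pi$, it states that
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\Big(\mathbb E\,\mathcal I_j+\int(\partial_j\Pi)^2/\Pi\Big)^{-1},$$
where $\mathcal I_j$ is the Fisher information for $\theta_j$.

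Take $d=0$ and fix $0<\eta<1/4$. Let $\tau_j^2=\varepsilon_n^2(A_n/a_j-1)_+$. Then $\sum a_j^2\tau_j^2=L^2$, and $(\varepsilon_n^{-2}+\tau_j^{-2})^{-1}=\varepsilon_n^2\lambda_j$ when $\tau_j>0$. Put
$$\mathcal J=\{j\le n^2:\ 0<a_j^2\tau_j^2\le\eta^3L^2\}.$$
By (1.3), (1.4) and $n\mathcal P_n\to\infty$,
$$\varepsilon_n^2\sum_{j\notin\mathcal J}\lambda_j\le\varepsilon_n^2\eta^{-3}+L^2a_{n^2}^{-2}=o(\mathcal P_n). \tag{6.1}$$

**The prior.** Set $\theta_j=0$ outside $\mathcal J$. For $j\in\mathcal J$, set $\theta_j=s_ju_j$, where
$$s_j^2=(1-2\eta)\min(\tau_j^2,\varepsilon_n^2\log n).$$
Then $S:=\|l^*\|_a^2/L^2=\sum\varrho_ju_j^2$, where $\varrho_j=a_j^2s_j^2/L^2\le\eta^3$ and $\sum\varrho_j\le1-2\eta$. For a standard Gaussian vector $u$, Chebyshev's inequality gives $\mathbb P(S>1-\eta)\le2\eta$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1-\eta]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le2/\eta$. Give $u$ the standard Gaussian density multiplied by $\chi(S)^2$ and renormalized. The normalizing constant is at least $1-2\eta$, and this prior is supported by $\mathcal C$. With the expectation taken under the standard Gaussian law,
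$$\int\frac{(\partial_j\Pi)^2}\Pi\le\frac{\mathbb E\big[u_j^2\{4\varrho_j\chi'(S)-\chi(S)\}^2\big]}{(1-2\eta)s_j^2}\le(1+C\eta)\Big(\tau_j^{-2}+\frac{\varepsilon_n^{-2}}{\log n}\Big).$$

**The Fisher information.** Let $\mathcal T(h)$ be the $n\times n$ matrix with entries $\int h(x)e^{i(s-t)x}dx$. Then
$$\mathcal I_j=\tfrac12\operatorname{tr}\{(\mathcal T(f)^{-1}\mathcal T(fh_j))^2\}.$$
Since $|h_j|\le\pi^{-1/2}$, we have $\mathcal I_j\le n/(2\pi)$. Also $\mathcal T(f)\ge2\pi e^{-\|l\|_\infty}\mathrm{Id}$ and $\operatorname{tr}\mathcal T(fh_j)^2\le2\pi n\|fh_j\|^2$. Hence
$$\mathcal I_j\le\varepsilon_n^{-2}\min(2,e^{4\|l\|_\infty}).$$

Under the Gaussian law, $l$ is a cosine polynomial of degree at most $n^2$. Its pointwise variance is at most
$$\sum s_j^2\le(1+\log n)\mathcal P_n=O(n^{-1/2}\log^2n).$$
By Bernstein's inequality for trigonometric polynomials, $\|l\|_\infty$ is at most twice the maximum of $|l|$ on a grid of $O(n^2)$ points. So $\|l\|_\infty\to0$ in probability. The same holds under the prior, whose density with respect to the Gaussian law is at most $2$. Therefore $\mathbb E\,\mathcal I_j\le(1+o(1))\varepsilon_n^{-2}$, uniformly in $j$.

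Summing the van Trees inequality over $\mathcal J$ and using (6.1), we obtain
$$R_n\ge\frac{1-o(1)}{1+C\eta}\,\varepsilon_n^2\sum_{j\in\mathcal J}\lambda_j=\frac{1-o(1)}{1+C\eta}\,\mathcal P_n .$$
Letting $\eta\to0$ completes the proof. $\square$

## References

1. E. Belitser and B. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.*, 4, 1995.
2. L. Cavalier and A. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 10, 2001.
3. W. Chen and C. Li. Prescribing Gaussian curvatures on surfaces with conical singularities. *J. Geom. Anal.*, 1, 1991.
4. S. Efroimovich and M. Pinsker. Estimation of square-integrable density on the basis of a sequence of observations. *Problems Inform. Transmission*, 17, 1981.
5. S. Efroimovich and M. Pinsker. Self-tuning algorithm for minimax nonparametric estimation of spectral density. *Problems Inform. Transmission*, 22, 1986.
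6. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
7. G. Golubev. Nonparametric estimation of smooth spectral densities of Gaussian stationary sequences. *Theory Probab. Appl.*, 38, 1993.
8. G. Golubev, M. Nussbaum and H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.*, 38, 2010.
9. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
10. H. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 84, 1978.
11. J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20, 1971.
12. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16, 1980.
13. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
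14. J. Rousseau, N. Chopin and B. Liseo. Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. *Ann. Statist.*, 40, 2012.
15. Ph. Soulier. Adaptive estimation of the spectral density of a weakly or strongly dependent Gaussian process. *Math. Methods Statist.*, 10, 2001.
16. I. Zhurbenko. *The Spectral Analysis of Time Series*. North-Holland, 1986.
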